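\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\disc}{disc}

\title{Thresholds for cospectrality probabilities at large level}
\author{Claude}
\date{Autonomous unpublished manuscript}

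\begin{document}

\begin{abstract}
Van Werde expressed through a Smith normal form the probability that conjugation by a rational orthogonal matrix with denominator $\ell$ keeps a symmetric random matrix integral, assuming entries that are uniform modulo $\ell^2$. We determine how far this formula reaches when the dimension $n\geq3$ is fixed, the entries are uniform on $\{1,\ldots,k\}$, and $\ell$ grows with $k$. It is asymptotically correct for every orthogonal matrix if $\ell=o(k)$, and this range is optimal. For almost every orthogonal matrix with a prescribed Smith normal form, it is asymptotically correct when its value is much larger than $k^{1-n(n+1)/2}$, while the true probability is zero when its value is much smaller.

We also construct cospectral pairs with entries in $\{1,\ldots,k\}$ and irreducible characteristic polynomial that are conjugate by a rational orthogonal matrix, but only with denominator at least $k^{n(n-1)/2}/(\log k)^{O(1)}$. This is optimal up to the logarithmic factor. In dimension three, the three scales for $\ell$ are $k$, $k^{5/3}$ and $k^3$.
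\end{abstract}

\maketitle

\section{Introduction}

How much of an integer matrix can be recovered from its eigenvalues? For adjacency matrices, this question has been studied since the 1950s; see the survey of Van Dam and Haemers \cite{DH}. One way for a symmetric integer matrix $X$ to escape recovery is that $Q^\top XQ$ is again integral for a rational orthogonal matrix $Q$ that is not a signed permutation. The arithmetic complexity of such a coincidence is measured by the \emph{level} of $Q$, the least common denominator $\ell$ of its entries.

Van Werde \cite{VW} found the exact probability of this event for a given $Q$ when the entries of $X$ are uniform modulo $\ell^2$. He applied the formula to entries that are uniform on $\{1,\ldots,k\}$ by sending $k$ to infinity with $\ell$ fixed. He points out that levels much larger than $k$ lie outside the reach of his methods, and he asks whether the Smith normal form also governs matrices with non-uniform entries \cite[Sections 1.2 and 1.3]{VW}.

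The purpose of this paper is to find out how large the level can be taken in terms of $k$, in any fixed dimension $n\geq3$. Three different scales appear. Theorem \ref{thm:every} shows that the formula holds for every $Q$ up to levels of order $k$, and no further. Theorem \ref{thm:most} locates the threshold for almost every $Q$ with a given Smith normal form. This threshold can lie at levels so large that the entries of $X$ occupy a vanishing fraction of the residue classes modulo $\ell$. Finally, Theorem \ref{thm:top} shows that matrices with distinct eigenvalues admit rational cospectrality up to level $k^{n(n-1)/2}$, within a power of $\log k$, and not beyond.

\subsubsection*{Outline}
The thresholds are stated in Section \ref{sec:thresholds} and the extremal examples in Section \ref{sec:largest}. Section \ref{sec:related} describes earlier work. Sections \ref{sec:every}--\ref{sec:top} contain the proofs.

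\subsection{Thresholds for the exact formula}\label{sec:thresholds}

Fix $n\geq 3$ and put
\[
N:=\frac{n(n+1)}2-1,\qquad e:=\frac{n(n-1)}2 .
\]
All constants, including those implicit in $O(\cdot)$, $\ll$ and $\asymp$, depend only on $n$. Let $X_k$ be a random symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and uniform on $\{1,\ldots,k\}$.

\begin{definition}
Let $Q\in\Q^{n\times n}$ be orthogonal of level $\ell$, and let $d_1\mid\cdots\mid d_n$ be the positive invariant factors of $\ell Q$. Set
\[
P_k(Q):=\mathbb P\bigl(Q^\top X_kQ\in\Z^{n\times n}\bigr),\qquad
\rho(Q):=\prod_{i=1}^{\lfloor n/2\rfloor}\prod_{j=i}^{n-i}\frac{d_id_j}{\ell^2}.
\]
The \emph{Smith class} of $Q$ is the finite set of rational orthogonal matrices with the same $\ell,d_1,\ldots,d_n$.
\end{definition}

Van Werde's formula \cite[Corollary 1.5]{VW} gives $P_k(Q)=\rho(Q)$ whenever $\ell^2\mid k$. Reduction modulo $\ell^2$ then yields $P_k(Q)\sim\rho(Q)$ for $\ell=o(k^{1/2})$. The true range is the square of this.

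\begin{theorem}\label{thm:every}
Every rational orthogonal matrix $Q$ of level $\ell\leq k$ satisfies
\[
P_k(Q)=\rho(Q)\bigl(1+O(\ell/k)\bigr).
\]
Conversely, if $\ell>1$ and all prime factors of $\ell$ are $1$ modulo $4$, then there is a rational orthogonal $Q$ of level $\ell$ with $P_k(Q)=0$ for all $k<\ell/\sqrt5$.
\end{theorem}

For most matrices, the relevant parameter is $\rho(Q)$ rather than the level. The next result is uniform over all Smith classes.

\begin{theorem}\label{thm:most}
There are $C,c>0$ such that the following holds for every $k\geq1$ and every Smith class $\mathcal S$. Let $\rho$ be the common value of $\rho(Q)$ on $\mathcal S$, and put $\tau:=k^N\rho$.
\begin{enumerate}
\item If $\tau\geq1$, then $|P_k(Q)/\rho-1|\leq C\tau^{-c}$ for all but a fraction $C\tau^{-c}$ of the $Q\in\mathcal S$.
\item If $\tau\leq1$, then $P_k(Q)=0$ for all but a fraction $C\tau^{c}$ of the $Q\in\mathcal S$.
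\end{enumerate}
\end{theorem}

\begin{example}
The Smith class with invariant factors $(1,\ell,\ldots,\ell,\ell^2)$ has $\rho=\ell^{-n}$, so its threshold lies at
\[
\ell\asymp k^{(n-1)(n+2)/(2n)}.
\]
The counterexamples in Theorem \ref{thm:every} belong to classes of this form. Between the two scales, such a class therefore contains matrices with probability zero, although the formula is asymptotically correct for almost all of its members.
\end{example}

For $n=3$, the matrices of a given odd level $\ell$ form a single Smith class, with $\rho=\ell^{-3}$ and $48\ell\prod_{p\mid\ell}(1+1/p)$ elements \cite[Section 3.2]{VW}. Summing Theorem \ref{thm:most}(1) over this class extends \cite[Theorem 1.7]{VW} as a lower bound.

\begin{corollary}\label{cor:three}
Let $n=3$ and $k\to\infty$, and let $\ell=o(k^{5/3})$ be odd. The expected number of rational orthogonal $Q$ of level $\ell$ for which $Q^\top X_kQ$ is integral is at least
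\[
(1-o(1))\,\frac{48}{\ell^2}\prod_{p\mid\ell}\Bigl(1+\frac1p\Bigr).
\]
\end{corollary}

\subsection{The largest level of rational cospectrality}\label{sec:largest}

Beyond the threshold of Theorem \ref{thm:most}, only exceptional matrices $Q$ produce cospectral pairs. We now ask where these exceptions end. Repeated eigenvalues must be excluded, as the identity matrix shows.

\begin{theorem}\label{thm:top}
\leavevmode
\begin{enumerate}
\item Let $X$ be a symmetric integer matrix with distinct eigenvalues and entries of absolute value at most $k$. If $Q$ is rational orthogonal and $Q^\top XQ$ is integral, then $Q$ has level at most $(2nk)^{e}$.
\item There is $C>0$ such that, for all large $k$, the following holds with probability at least $k^{-e}(\log k)^{-C}$. The characteristic polynomial of $X_k$ is irreducible over $\Q$, and there is a rational orthogonal $Q$ of level
\[
\ell\geq k^{e}(\log k)^{-C}
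\]
such that $Y=Q^\top X_kQ$ has all entries in $\{1,\ldots,k\}$. Moreover, $\pm Q$ are the only rational orthogonal matrices that conjugate $X_k$ to $Y$.
\end{enumerate}
\end{theorem}

The probability in part (2) can be compared with the exact formula. For $n=3$, the main term in Corollary \ref{cor:three} has sum of order $1/L$ over the odd $\ell\geq L$. Up to logarithms, part (2) gives a lower bound of this size at $L=k^3$, the last scale at which such a bound is possible. We do not prove a matching upper bound for this probability. We also leave open whether the logarithmic loss in the level can be removed.

\subsection{Related work}\label{sec:related}

For random graphs of growing order, Wang and Zhao \cite{WZ} excluded cospectral mates of fixed level, and Zhao \cite{Zh} allowed slowly growing denominators. Xiang \cite{Xi} proved that almost all graphs are determined by their generalized spectrum. These results concern $n\to\infty$ with bounded entries and do not address the dependence on $k$ in fixed dimension.

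Wang and Yu \cite{WY} related the prime factors of the level to square factors of the discriminant. Van Werde \cite{VW2} extended this to number fields and showed that the level is bounded for each $X$ with distinct eigenvalues. Bounds for levels in the generalized setting appear in \cite{WLW}. Part (1) of Theorem \ref{thm:top} is an elementary statement of the same kind; the new part is the matching construction.

The proof of Theorem \ref{thm:most} studies a definite quadratic form through a $p$-adic unipotent flow, an idea used by Ellenberg and Venkatesh \cite{EV}. Aka, Einsiedler and Shapira \cite{AES} applied homogeneous dynamics to the shapes of other arithmetically defined lattices. Lemma \ref{lem:nondiv} is an instance of the non-divergence principle of Margulis and Dani, in the quantitative form of Kleinbock--Margulis \cite{KM} and Kleinbock--Tomanov \cite{KT}; see also Gorodnik and Oh \cite{GO} for adelic orbits. We include a short proof along the lines of \cite{KM}.

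In Section \ref{sec:top} we produce symmetric matrices by rescaling a quadratic form by an element of a number field, a classical device used for instance by Bender \cite{Be}. For a split form, Bhargava, Shankar and Wang \cite{BSW} turned square factors of a discriminant into self-adjoint operators with a large arithmetic invariant. For the definite form, our construction meets a quadratic condition at each prime factor. We satisfy these conditions by adapting Linnik's large sieve argument for the least non-residue \cite{Li}.

\section{Proof of Theorem \ref{thm:every}}\label{sec:every}

Give the space $\Sym_n(\R)$ of symmetric matrices the inner product $\tr(XY)$, and define
\[
\Lambda_Q:=\Sym_n(\Z)\cap Q\Sym_n(\Z)Q^\top .
\]
Then $P_k(Q)=\mathbb P(X_k\in\Lambda_Q)$. Since $\Lambda_Q$ contains $\ell^2\Sym_n(\Z)$, Van Werde's formula says that
\begin{equation}\label{eq:index}
[\Sym_n(\Z):\Lambda_Q]=1/\rho(Q).
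\end{equation}

\begin{lemma}\label{lem:count}
If $\Lambda_Q$ contains $N+1$ linearly independent elements of length at most $R$, where $R=O(k)$, then $P_k(Q)=\rho(Q)(1+O(R/k))$.
\end{lemma}

\begin{proof}
Use the upper-triangular entries as coordinates. The lattice $\Lambda_Q$ has a fundamental domain of volume $1/\rho(Q)$ within distance $O(R)$ of the origin. Consider its translates by the lattice points in the cube $(0,k]^{N+1}$. They cover the cube shrunk by $O(R)$ and lie in the cube enlarged by $O(R)$. Their number is therefore $\rho(Q)k^{N+1}(1+O(R/k))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
The dual of an intersection of commensurable lattices is the sum of their duals. Hence $\Lambda_Q^*$ consists of the matrices $A+QBQ^\top$, where $A$ and $B$ are symmetric with integral diagonal and with off-diagonal entries in $\frac12\Z$. For such matrices,
\[
\|A+QBQ^\top\|^2=\tr A^2+\tr B^2+2\tr(AQBQ^\top)\in\frac1{2\ell^2}\Z .
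\]
Every nonzero element of $\Lambda_Q^*$ thus has length at least $1/(\sqrt2\,\ell)$. The last successive minimum of a lattice times the first minimum of its dual is at most the rank \cite{Ba}. So Lemma \ref{lem:count} applies with $R=O(\ell)$.

For the converse, choose coprime $x,y\in\Z$ with $x^2+y^2=\ell^2$. Then $u=x+iy$ and $\bar u$ are coprime in $\Z[i]$. Take
\[
Q=\frac1\ell\begin{pmatrix}x&-y\\y&x\end{pmatrix}\oplus I_{n-2},\qquad z(X):=X_{11}-X_{22}+2iX_{12}.
\]
We have $z(Q^\top XQ)=z(X)\bar u/u$, so $X\in\Lambda_Q$ forces $u\mid z(X)$. As $0<|z(X_k)|\leq\sqrt5\,k$ and $|u|=\ell$, this cannot happen when $k<\ell/\sqrt5$.
\end{proof}

\section{Proof of Theorem \ref{thm:most}}\label{sec:most}

The lattice $\Lambda_Q$ always contains the short vector $I$. We show that, once this direction is removed, its successive minima are usually all of the same order.

Let $V$ be the $N$-dimensional space of rational symmetric matrices of trace zero, and put $\Lambda_Q^0:=\Lambda_Q\cap V$. Since $n\Z\subseteq\tr\Lambda_Q\subseteq\Z$, equation \eqref{eq:index} gives
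\begin{equation}\label{eq:covol}
\covol(\Lambda^0_Q)\asymp1/\rho(Q).
\end{equation}
For a full lattice $\Lambda\subset V$ write
\[
\lambda(\Lambda):=\covol(\Lambda)^{-1/N}\min_{0\neq x\in\Lambda}\|x\|.
\]

The group $G=\SO_n$ acts on $V$ by conjugation, with determinant one. Let $\A$ and $\A_f$ denote the adeles and the finite adeles of $\Q$. For $h\in G(\A_f)$, let $h\Lambda\subset V$ be the lattice with completions $h_p\Lambda_p$, where $\Lambda_p=\Lambda\otimes\Z_p$. It has the same covolume as $\Lambda$. The group $G(\Q)$ is discrete in $G(\A_f)$, and the quotient
\[
\Omega:=G(\Q)\backslash G(\A_f)
\]
is compact with a right-invariant probability measure $\mu$. Since $G(\Q)$ acts by isometries, $h\mapsto\lambda(h\Lambda)$ is a function on $\Omega$. Put $D:=4N$.

\subsection{Short vectors along an adelic orbit}

Write $|B|$ for the Haar measure of $B\subseteq\Q_5$, normalized so that the measure of a ball equals its diameter.

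\begin{lemma}\label{lem:good}
Let $v(t)$ be a positive multiple of the maximum norm of a nonzero polynomial map $\Q_5\to\Q_5^r$ of degree at most $D$. For every ball $B$ and every $\delta>0$,
\[
\bigl|\{t\in B:v(t)<\delta\sup\nolimits_Bv\}\bigr|\leq D\delta^{1/D}|B|.
\]
In particular, each of the five maximal proper sub-balls $B'$ of $B$ satisfies $\sup_{B'}v\geq\kappa\sup_Bv$, where $\kappa:=(6D)^{-D}$.
\end{lemma}

\begin{proof}
We may assume that $\delta<1$. Choose a coordinate that attains the supremum and factor it over $\overline{\Q}_5$. Each $t$ in the set satisfies
\[
|t-z|_5<\delta^{1/D}\sup_{t'\in B}|t'-z|_5
\]
for one of its at most $D$ roots $z$. By the ultrametric inequality, this forces the supremum on the right to be at most $|B|$. The points $t$ belonging to a given root thus form a set of diameter at most $\delta^{1/D}|B|$. This proves the first claim, and the second follows because $|B'|>|B|/6$.
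\end{proof}

\begin{lemma}\label{lem:nondiv}
Uniformly over all full lattices $\Lambda\subset V$ and all $\eps>0$,
\[
\mu\{h\in\Omega:\lambda(h\Lambda)<\eps\}\ll\eps^{1/D}.
\]
\end{lemma}

\begin{proof}
Assume that $\eps<1$. In $\Q_5^n$ take $w=(1,\sqrt{-1},0,\ldots,0)^\top$ and $a=(0,0,1,0,\ldots,0)^\top$. The skew-symmetric matrix $Z=wa^\top-aw^\top$ has $Z^2=-ww^\top$ and $Z^3=0$. Let $u(t)=\exp(tZ)\in G(\Q_5)$. Its action on any exterior power of $V\otimes\Q_5$ is polynomial in $t$ of degree at most $D$.

\emph{Step 1: generic starting points.}
Call $h$ generic if $h_5Zh_5^{-1}$, acting through the Lie algebra, preserves $W\otimes\Q_5$ for no rational subspace $0\neq W\subsetneq V$. We claim that almost every $h$ is generic. For a given $W$, preservation is a Zariski closed condition on $h_5$. Since $G$ is irreducible, it holds either on a null set or everywhere. In the latter case $W\otimes\Q_5$ is invariant under the ideal of $\mathfrak{so}_n(\Q_5)$ generated by $Z$.

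This ideal is the whole algebra. Indeed, $\mathfrak{so}_n$ is simple for $n\neq4$. For $n=4$, the elements of its two simple ideals have scalar squares, whereas $Z^2$ has rank one. As $V\otimes\Q_5$ is an irreducible $\mathfrak{so}_n$-module for $n\geq3$, the latter case cannot occur. There are countably many $W$, so the claim follows.

Fix a generic $h$ and put $\Lambda(t)=hu(t)\Lambda$. For a rational subspace $W$ of dimension $j$, define
\[
v_W(t):=\covol(W\cap\Lambda(t))/\covol(\Lambda)^{j/N},
\]
so that $v_{\{0\}}=v_V=1$. If $\omega$ is the exterior product of a basis of $W\cap\Lambda(0)$, then
\[
v_W(t)=v_W(0)\,\|u(-t)h_5^{-1}\omega\|_5,
\]
where $\|\cdot\|_5$ is the maximum norm with unit ball $\bigwedge^j\Lambda_5$. Thus Lemma \ref{lem:good} applies to $v_W$. By genericity, $v_W$ is unbounded for $0\neq W\neq V$. Only finitely many $W$ have $v_W(0)<1$. Every sufficiently large ball $B_0\ni0$ therefore satisfies $\sup_{B_0}v_W\geq1$ for all $W$.

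\emph{Step 2: chains of subspaces.}
To each ball $B\subseteq B_0$ we attach a chain $\mathcal F(B)$ under inclusion that is maximal in the set $\{W:\sup_Bv_W<1\}$. Start with $\mathcal F(B_0)=\emptyset$. For each maximal proper sub-ball $B'$ of $B$, choose $\mathcal F(B')$ to contain $\mathcal F(B)$.

Call the pair $(B',W)$ marked if $W\in\mathcal F(B')\setminus\mathcal F(B)$. In that case the maximality of $\mathcal F(B)$ gives $\sup_Bv_W\geq1$, and so $\sup_{B'}v_W\geq\kappa$. Each $t\in B_0$ lies in $B'$ for at most $N$ marked pairs, whence the sum of $|B'|$ over all marked pairs is at most $N|B_0|$. By Lemma \ref{lem:good}, the set
\[
\mathcal B:=\bigcup_{(B',W)\text{ marked}}\{t\in B':v_W(t)<\eps\}
\]
has measure at most $ND(\eps/\kappa)^{1/D}|B_0|$.

Let $t\in B_0\setminus\mathcal B$. Choose a ball $B\subseteq B_0$ around $t$ on which $\Lambda(\cdot)$ is constant, and let $\mathcal F$ be $\mathcal F(B)$ together with $\{0\}$ and $V$. Each $W\in\mathcal F$ has $\eps\leq v_W(t)\leq1$. By maximality, any other subspace $W$ that is comparable with all members of $\mathcal F$ has $v_W(t)\geq1$.

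Given $0\neq x\in\Lambda(t)$, let $W$ be the largest member of $\mathcal F$ that does not contain $x$. Then $W+\Q x$ is comparable with all members, so
\[
\eps\leq v_{W+\Q x}(t)\leq v_W(t)\frac{\|x\|}{\covol(\Lambda)^{1/N}}\leq\frac{\|x\|}{\covol(\Lambda)^{1/N}}.
\]
Hence $\lambda(\Lambda(t))\geq\eps$.

\emph{Step 3: averaging.}
By the invariance of $\mu$, the measure to be bounded equals
\[
\int_\Omega\frac{|\{t\in B_0:\lambda(hu(t)\Lambda)<\eps\}|}{|B_0|}\,d\mu(h)
\]
for every ball $B_0$. As $B_0$ increases to $\Q_5$, the integrand has upper limit at most $ND(\eps/\kappa)^{1/D}$ for almost every $h$. It is bounded by one, so the reverse Fatou lemma completes the proof.
\end{proof}

\subsection{Passing to rational matrices}

Let $K=\prod_p\SO_n(\Z_p)$, with Haar probability measure $\vol$. For $Q_0\in G(\Q)$ define the nonempty open set
\[
U(Q_0):=\{g\in K:gQ_0\in G(\Q)K\}.
\]

\begin{lemma}\label{lem:mix}
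We have $\vol U(Q_0)\gg1$, uniformly in $Q_0\in G(\Q)$.
\end{lemma}

\begin{proof}
If $n=4$, then $G(\A_f)=G(\Q)K$ because the genus of $\Z^4$ has one class \cite[\S106]{OM}. So $U(Q_0)=K$.

Otherwise $G$ is absolutely almost simple, and we use adelic mixing \cite[Theorem 1.11]{GMO}: if $\psi_0\in L^2(G(\Q)\backslash G(\A))$ is invariant under $G(\R)K$ and orthogonal to all automorphic characters, then $\langle\psi_0,g\psi_0\rangle\to0$ as $g$ leaves compact sets.

An automorphic character is trivial on the image of $\operatorname{Spin}_n(\A)$ \cite[\S2.4]{GMO}. This image, $G(\Q)$ and $K$ together generate $G(\A)$, because the genus of $\Z^n$ is a single proper spinor genus \cite[\S102]{OM}. The only $K$-invariant automorphic character is thus the trivial one. Hence mixing applies to $\psi_0=\psi-\mu(\psi)$, where $\psi$ is the indicator of the image of $K$ in $\Omega$. It gives
\[
\mu(\psi)\vol U(Q_0)=\int_\Omega\psi(h)\psi(hQ_0)\,d\mu(h)\longrightarrow\mu(\psi)^2>0
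\]
as $Q_0$ leaves finite subsets of $G(\Q)$. Each individual volume is positive, so the lemma follows.
\end{proof}

\begin{proposition}\label{prop:short}
In every Smith class, the fraction of matrices $Q$ with $\lambda(\Lambda_Q^0)<\eps$ is $O(\eps^{1/D})$.
\end{proposition}

\begin{proof}
Changing the sign of a column of $Q$ preserves both its Smith class and $\Lambda_Q$. It thus suffices to consider the members of determinant one. These form a disjoint union of sets $\mathcal C=G(\Q)\cap KQ_0K$ with $Q_0\in G(\Q)$, and we treat one such set.

For $g\in U(Q_0)$, the equation $gQ_0K=QK$ determines $Q\in\mathcal C$ up to right multiplication by $\SO_n(\Z)$. The resulting map $U(Q_0)\to\mathcal C/\SO_n(\Z)$ is onto. Its fibres are cosets of $K\cap Q_0KQ_0^{-1}$ and so have equal volume. Moreover, $g\Lambda^0_{Q_0}=\Lambda_Q^0$, since $K$ preserves $\Sym_n(\Z)\cap V$. The fraction in $\mathcal C$ is therefore at most
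\[
\frac{\vol\{g\in K:\lambda(g\Lambda_{Q_0}^0)<\eps\}}{\vol U(Q_0)}
\leq\frac{\mu\{h\in\Omega:\lambda(h\Lambda^0_{Q_0})<\eps\}}{\mu(\psi)\vol U(Q_0)},
\]
where $\psi$ is again the indicator of the image of $K$. Now apply Lemmas \ref{lem:nondiv} and \ref{lem:mix}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:most}]
Suppose that $\tau\geq1$ and put $\eps=\tau^{-1/N^2}$, so that $\rho^{-1/N}=\eps^Nk$. If $\lambda(\Lambda_Q^0)\geq\eps$, then \eqref{eq:covol} and Minkowski's second theorem bound the last successive minimum of $\Lambda_Q^0$ by
\[
O(\eps^{-(N-1)}\rho^{-1/N})=O(\eps k).
\]
The identity also has length $O(\eps k)$, as $\eps k\geq\rho^{-1/N}\geq1$. Lemma \ref{lem:count} gives $P_k(Q)=\rho(1+O(\eps))$. By Proposition \ref{prop:short}, the exceptional fraction is $O(\eps^{1/D})$. This proves (1).

Suppose next that $P_k(Q)>0$, and take $X\in\Lambda_Q$ with entries in $\{1,\ldots,k\}$. Then $nX-(\tr X)I$ is a nonzero element of $\Lambda_Q^0$ of length $O(k)$. Hence $\lambda(\Lambda_Q^0)\ll k\rho^{1/N}=\tau^{1/N}$, and (2) follows from Proposition \ref{prop:short}.
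\end{proof}

\section{Proof of Theorem \ref{thm:top}}\label{sec:top}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:top}(1)]
Let $F$ be the characteristic polynomial of $X$, with roots $\theta_i$ and discriminant $\Delta\neq0$. Let $v_i$ be orthonormal eigenvectors of $X$. Then $w_i=Q^\top v_i$ are orthonormal eigenvectors of $Q^\top XQ$, and $Q=\sum_iv_iw_i^\top$.

The adjugate of $\theta_iI-X$ is $F'(\theta_i)v_iv_i^\top$. Its diagonal shows that the entries of $\sqrt{F'(\theta_i)}\,v_i$ are algebraic integers. The same holds with $w_i$ in place of $v_i$. Since $F'(\theta_i)$ divides $\sqrt\Delta=\pm\prod_{a<b}(\theta_a-\theta_b)$, the entries of $\sqrt\Delta\,Q$ are algebraic integers. Thus $\Delta Q_{ab}^2\in\Z$ for all $a,b$, which means that $\ell^2\mid\Delta$. Finally, $|\theta_a-\theta_b|\leq2nk$.
\end{proof}

To approach this bound, we need a matrix whose discriminant is almost a square, and almost the whole square root must enter the level. We obtain the first property by taking the eigenvalues in a fixed number field. The second is the subject of the rest of the section.

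\subsection{A family of characteristic polynomials}

Fix a symmetric integer matrix $A$ whose characteristic polynomial $f$ has Galois group $S_n$. Such a matrix exists by Hilbert's irreducibility theorem. Indeed, the variety of complex symmetric matrices with an ordered list of distinct eigenvalues is the image of an open subset of $\SO_n(\mathbb C)\times\mathbb C^n$. It is therefore irreducible, so the generic Galois group is $S_n$. After adding a multiple of $I$ and passing to a power, we may assume that the eigenvalues satisfy
\begin{equation}\label{eq:gap}
\alpha_1>\alpha_2>\cdots>\alpha_n>0,\qquad\alpha_1>4n\alpha_2 .
\end{equation}

The $e$ sums $\sigma_{ij}=\alpha_i+\alpha_j$ with $i<j$ are distinct. For instance, applying the transposition $(2\,3)$ to $\sigma_{12}=\sigma_{34}$ and subtracting would give $\alpha_2=\alpha_3$. Hence $E=\Q(\sigma_{12})$ is the fixed field of the stabilizer of $\{1,2\}$, and it is totally real of degree $e$. For $x\in E$, write $x_{ij}=x_{ji}$ for its image under $\sigma_{12}\mapsto\sigma_{ij}$. Let $\tilde f$ be the minimal polynomial of $\sigma_{12}$, and put
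\[
M:=8\disc(f)\disc(\tilde f).
\]

For a vector $s=(s_1,\ldots,s_{n-1})$ of positive integers, define
\[
\phi_s(x):=x+M\sum_{l=1}^{n-1}s_lx^l,\qquad
\beta:=\frac{\phi_s(\alpha_1)-\phi_s(\alpha_2)}{\alpha_1-\alpha_2},\qquad
m(s):=\prod_{i<j}\beta_{ij}.
\]
Then $\beta\in1+M\cO_E$ is totally positive, with
\begin{equation}\label{eq:beta}
\beta_{ij}=1+M(s_1+s_2\sigma_{ij}+\cdots).
\end{equation}
Its norm $m=m(s)$ is a positive integer congruent to $1$ modulo $M$. Call $s$ \emph{separated} if $m(s)$ is coprime to the discriminant $\delta(s)$ of the integer polynomial $\prod_{i<j}(x-\beta_{ij})$.

Let $s$ be separated and let $p\mid m$. Under any embedding of the splitting field of $f$ into $\overline\Q_p$, exactly one of the $\beta_{ij}$ is a non-unit. Choose the embedding so that this is $\beta_{12}$. The Galois group of $\Q_p$ then preserves the pair $\{1,2\}$. For $x\in\cO_E$ coprime to $p$ we may thus form the Legendre symbol
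\begin{equation}\label{eq:chi}
\chi_p(x):=\Bigl(\frac{\prod_{j\geq3}x_{1j}x_{2j}}p\Bigr).
\end{equation}
This character of $(\cO_E/p\cO_E)^\times$ depends on $s$, and it is nontrivial. To see this, note that $p\nmid\disc\tilde f$, so $\cO_E/p\cO_E=\mathbb F_p[x]/(\tilde f)$ is a product of finite fields. The product in \eqref{eq:chi} reduces to the norm from the direct factor defined by $\prod_{j\geq3}(x-\sigma_{1j})(x-\sigma_{2j})$. This factor is nonzero because $n\geq3$, so the norm maps its units onto $\mathbb F_p^\times$.

\subsection{Two invariant unimodular lattices}

Call $\varpi\in1+M\cO_E$ an \emph{auxiliary prime} if it is totally positive and generates a prime ideal. A lattice is unimodular if it equals its dual.

\begin{lemma}\label{lem:lattices}
Let $s$ be separated. There are signs $\eps_p$, for $p\mid m$, with the following property. Suppose that $\varpi$ is an auxiliary prime whose norm $\nu$ is coprime to $m$, and that $\chi_p(\varpi)=\eps_p$ for all $p\mid m$. Then there are a symmetric rational matrix $\Psi$ with eigenvalues $\nu\phi_s(\alpha_i)$ and two $\Psi$-invariant unimodular lattices $L,L'\subset\Q^n$ such that $L'/(L\cap L')$ is cyclic of order $m$.
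\end{lemma}

\begin{proof}
Put $\xi=\varpi\beta$ and $\gamma_i=\prod_{j\neq i}\xi_{ij}$. Then $\gamma_1$ lies in $1+M\cO_{\Q(\alpha_1)}\subseteq1+8\Z[\alpha_1]$. Hence $\gamma_i=g(\alpha_i)$ for all $i$, with a polynomial $g\in1+8\Z[x]$. The form
\[
b(x,y):=x^\top g(A)y
\]
is positive definite, is integral on $\Z^n$, and has determinant $\prod_i\gamma_i=(m\nu)^2$. The operator $\Theta=\phi_s(A)$ is self-adjoint for $b$. For each prime $p$ we construct $\nu\Theta$-invariant lattices $L_p,L'_p\supseteq\Z_p^n$ that are unimodular for $b$.

\emph{Primes $p\nmid m\nu$.} Take $L_p=L_p'=\Z_p^n$.

\emph{Primes $p\mid m$.} Let $p^a$ be the exact power dividing $m$. Then $\beta_{12}$ and $\xi_{12}$ lie in $p^a\Z_p^\times$, and all other $\xi_{ij}$ are units. The polynomial $f_1=(x-\alpha_1)(x-\alpha_2)$ belongs to $\Z_p[x]$ and is coprime to $f/f_1$ modulo $p$. Hence
\[
\Z_p^n=W\oplus W',\qquad W=\ker f_1(A),\quad W'=\ker(f/f_1)(A).
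\]
The sum is orthogonal both for $b$ and for the standard form. The form $b$ is unimodular on $W'$, since $\gamma_3,\ldots,\gamma_n$ are units. On $W$ we have
\[
g(A)=\xi_{12}\,\frac{u_1(A-\alpha_2I)-u_2(A-\alpha_1I)}{\alpha_1-\alpha_2},\qquad u_i:=\prod_{j\geq3}\xi_{ij}.
\]
The fraction is integral, with unit determinant $u_1u_2$. So $\xi_{12}^{-1}b$ is unimodular on $W$ with determinant $u_1u_2\det W$, where $\det W\in\Z_p^\times$ is the determinant of the standard form on $W$. Define
\[
\eps_p:=\Bigl(\frac{-\det W\prod_{j\geq3}\beta_{1j}\beta_{2j}}p\Bigr),
\]
which does not depend on $\varpi$. The condition $\chi_p(\varpi)=\eps_p$ says that $-u_1u_2\det W$ is a square. As $p$ is odd, $(W,\xi_{12}^{-1}b)$ is then a hyperbolic plane. Thus $W$ has a basis $w,w'$ with $b(w,w)=b(w',w')=0$ and $b(w,w')=p^a$. Put
\[
L_p:=\Z_p^n+\Z_p\,p^{-a}w,\qquad L'_p:=\Z_p^n+\Z_p\,p^{-a}w'.
\]
Both lattices are unimodular, and $L_p'/(L_p\cap L_p')$ is cyclic of order $p^a$. The remainder of $\phi_s$ on division by $f_1$ is $\beta_{12}x$ plus a constant in $\Z_p$. So $\Theta$ acts on $W/p^aW$ as a scalar, and it preserves both lattices.

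\emph{The prime $r$ dividing $\nu$.} At an odd prime, a quadratic space that has square determinant and contains a unimodular lattice is isometric to the standard one. This applies to $b$ at every odd $p\neq r$. At $p=2$, the matrix $g(A)\equiv I\bmod8$ has a symmetric square root given by the binomial series, so $b$ is standard there as well. It is also standard over $\R$. Hilbert reciprocity now shows that $b$ is standard over $\Q_r$. By the Hasse--Minkowski theorem, it is standard over $\Q$.

Let $L_r=L_r'$ be maximal among the lattices that contain $\Z_r^n$ and on which $b$ is integral. The prime $r$ is odd, and all maximal integral lattices in a quadratic space over $\Q_r$ are isometric \cite[91:2]{OM}. Hence $L_r$ is unimodular. Comparing determinants gives $[L_r:\Z_r^n]=\nu$, so $\nu\Theta L_r\subseteq\Z_r^n\subseteq L_r$.

Let $L,L'$ be the lattices with these completions. Transporting $L$, $L'$ and $\nu\Theta$ along a rational isometry from $b$ to the standard form proves the lemma.
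\end{proof}

These lattices need not have orthonormal bases. The next lemma corrects this at a bounded cost and also makes all entries positive.

\begin{lemma}\label{lem:matrices}
There is an integer $c_0\geq1$, depending only on $n$, with the following property. In the situation of Lemma \ref{lem:lattices}, there are symmetric matrices $X$ and $Y=Q^\top XQ$ with positive integer entries and eigenvalues $\theta_i=c_0^2\nu\phi_s(\alpha_i)$, where $Q$ is rational orthogonal of level at least $m/c_0^2$.
\end{lemma}

\begin{proof}
The unimodular lattices in $\Q^n$ fall into finitely many isometry classes. Moreover, rational orthogonal matrices are dense in the real orthogonal group. By compactness, finitely many of them suffice to move any real unit vector to one whose coordinates all exceed $1/(2\sqrt n)$.

These two facts give an integer $c_0$ such that, for every unimodular $L\subset\Q^n$ and every unit vector $v$, there is a rational orthogonal $R$ with
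\[
c_0R\Z^n\subseteq L\subseteq c_0^{-1}R\Z^n,\qquad (R^\top v)_i>\frac1{2\sqrt n}\quad\text{for all }i.
\]
Let $v$ be a unit eigenvector for the largest eigenvalue of $\Psi$, and choose $R$ for $L$ and $R'$ for $L'$. Put
\[
X=c_0^2R^\top\Psi R,\qquad Y=c_0^2R'^\top\Psi R',\qquad Q=R^\top R'.
\]
The inclusions show that $X$ and $Y$ are integral. If $Q$ has level $\ell$, they also give $c_0^2\ell L'\subseteq L$, so $m\mid c_0^2\ell$. Since $\phi_s(x)/x$ increases for $x>0$, \eqref{eq:gap} yields $\theta_1>4n\theta_2$ and $\theta_2>\cdots>\theta_n>0$. By the spectral decomposition, every entry of $X$ and $Y$ is at least $\theta_1/(4n)-\theta_2>0$.
\end{proof}

\subsection{Finding a small auxiliary prime}

\begin{proposition}\label{prop:sieve}
There is $C_1>0$ such that, for every large integer $T$, the following holds for $\gg T^{n-1}/(\log T)^e$ integer vectors $s\in(T,2T]^{n-1}$. The vector $s$ is separated, and for any signs $\eps_p$ there is an auxiliary prime $\varpi$ with $\chi_p(\varpi)=\eps_p$ for all $p\mid m(s)$, whose norm is coprime to $m(s)$ and at most $(\log T)^{C_1}$.
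\end{proposition}

\begin{proof}
\emph{Step 1: removing small prime factors.}
By \eqref{eq:beta}, $m(s)$ is an integer polynomial of total degree $e$ with $m(0)=1$, in which $s_1^e$ has coefficient $M^e$. Let $\varrho(q)$ be the density of its zeros modulo $q$. Then $\varrho$ is multiplicative, $\varrho(p)<1$ and $\varrho(p)\leq e/p$. For $q\leq T$, the number of $s$ in the box with $q\mid m(s)$ is $\varrho(q)T^{n-1}+O(qT^{n-2})$.

We apply the fundamental lemma of the sieve \cite[Lemma 6.3]{IK} in dimension $e$, with moduli up to $T^{1/3}$. It gives a constant $\eta\in(0,1)$ such that at least
\[
\frac12T^{n-1}\prod_{p\leq T^\eta}(1-\varrho(p))-O(T^{n-4/3})\gg\frac{T^{n-1}}{(\log T)^e}
\]
vectors $s$ have no prime factor $p\leq T^\eta$ in $m(s)$. Call these vectors rough. Since $m(s)\leq T^{e+1}$ for large $T$, a rough vector gives at most $\omega_0:=(e+1)/\eta$ prime factors. We will twice use the following observation.
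\begin{itemize}
\item[$(*)$] For given $s_2,\ldots,s_{n-1}$ and a given prime $p>T^\eta$, at most $e(T/p+1)=O(T^{1-\eta})$ values of $s_1$ have $p\mid m(s)$.
\end{itemize}

The polynomial $\delta(s)$ does not involve $s_1$. It is not identically zero, because the $\sigma_{ij}$ are distinct. So it vanishes for $O(T^{n-2})$ vectors in the box. A nonzero value has size $T^{O(1)}$ and thus has $O(1)$ prime factors above $T^\eta$. By $(*)$, all but $O(T^{n-1-\eta})$ rough vectors are separated.

\emph{Step 2: almost orthogonality.}
For each rough separated $s$ and each squarefree divisor $q>1$ of $m(s)$, form the character $\prod_{p\mid q}\chi_p$. Extend it by zero to the elements of $\cO_E$ that are not coprime to $q$. Let $\mathcal X$ be the set of all functions obtained in this way. Each is completely multiplicative and determines its modulus $q\leq T^{e+1}$. For large $T$ we have $\#\mathcal X\leq T^n$.

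Every $\chi_p$ is nontrivial. The product of two distinct members of $\mathcal X$, with moduli $q$ and $q'$, is therefore a nonprincipal character and has mean zero modulo $qq'$. Put
\[
\mathcal R(H):=\{x\in\cO_E:0<x_{ij}\leq H\text{ for all }i<j\}.
\]
For $H\geq qq'$, tiling by fundamental domains of $qq'\cO_E$ shows that this product has sum $O(qq'H^{e-1})$ over $\mathcal R(H)$. Let $b_0=n+2e+2$. Expanding the square gives
\begin{equation}\label{eq:ls}
\sum_{x\in\mathcal R(H)}\Bigl(\sum_{\chi\in\mathcal E}\chi(x)\Bigr)^2\ll H^e\,\#\mathcal E
\qquad\text{for all }\mathcal E\subseteq\mathcal X\text{ and }H\geq T^{b_0}.
\end{equation}

\emph{Step 3: few characters are biased on small primes.}
Put $y=(\log T)^{6b_0/\eta}$. The trivial narrow ray class of $E$ modulo $M$ contains $\gg z/\log z$ prime ideals of norm at most $z$, for large $z$ \cite[Chapter 7]{Na}. Each is generated by an auxiliary prime. By Dirichlet's unit theorem, the generator can be chosen with all conjugates $O(z^{1/e})$. So there is a set $\mathcal P\subseteq\mathcal R(y)$ of auxiliary primes that generate distinct ideals, with $P:=\#\mathcal P\gg y^e/\log y$. Their norms are at most $y^e<T^\eta$, and hence coprime to $m(s)$ for rough $s$.

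Let $\mathcal E$ be the set of $\chi\in\mathcal X$ with $|\sum_{\varpi\in\mathcal P}\chi(\varpi)|\geq2^{-\omega_0}P$. Let $j$ be the least even integer with $y^j\geq T^{b_0}$. For large $T$,
\[
j\log y\leq2b_0\log T,\qquad\text{that is,}\qquad j\leq\frac{\eta\log T}{3\log\log T}.
\]
Write $a(x)$ for the number of ordered $j$-tuples from $\mathcal P$ with product $x$. This function is supported on $\mathcal R(y^j)$. Unique factorization of ideals gives $a(x)\leq j!$, so $\sum_xa(x)^2\leq j!\,P^j$. By Cauchy--Schwarz and \eqref{eq:ls},
\[
\#\mathcal E\,(2^{-\omega_0}P)^j\leq\sum_xa(x)\sum_{\chi\in\mathcal E}\chi(x)\ll\bigl(j!\,P^j\bigr)^{1/2}\bigl(y^{je}\,\#\mathcal E\bigr)^{1/2}.
\]
Consequently, for large $T$,
\[
\#\mathcal E\ll\bigl(4^{\omega_0}jy^e/P\bigr)^j\leq\bigl(O(\log T)\bigr)^j\leq T^{\eta/2}.
\]

\emph{Step 4: conclusion.}
Discard those $s$ for which $m(s)$ is divisible by the modulus of some member of $\mathcal E$. Each such modulus has a prime factor above $T^\eta$, so $(*)$ shows that only $O(T^{n-1-\eta/2})$ vectors are lost. For each remaining rough separated $s$, expanding the product gives
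\[
\sum_{\varpi\in\mathcal P}\prod_{p\mid m(s)}\bigl(1+\eps_p\chi_p(\varpi)\bigr)\geq P\bigl(1-(2^{\omega_0}-1)2^{-\omega_0}\bigr)>0.
\]
Some $\varpi\in\mathcal P$ thus has all the prescribed signs. We may take $C_1=6eb_0/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}(2)]
Let $T=\lfloor k/(\log k)^{C_1+1}\rfloor$. For each $s$ given by Proposition \ref{prop:sieve}, Lemmas \ref{lem:lattices} and \ref{lem:matrices} produce matrices $X$, $Y$ and $Q$ with $\nu\leq(\log T)^{C_1}$. Every $\beta_{ij}$ exceeds $T$, so the level of $Q$ is at least $T^e/c_0^2$.

The entries of $X$ and $Y$ are positive and at most $\theta_1\ll T(\log T)^{C_1}$, which is less than $k/2$ for large $k$. For each integer $0\leq z\leq k/2$, the matrices $X+zI$ and $Y+zI$ therefore have entries in $\{1,\ldots,k\}$ and are conjugate by $Q$. Their eigenvalues $c_0^2\nu\phi_s(\alpha_i)+z$ are distinct and Galois conjugate, so their characteristic polynomial is irreducible.

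If $Q'$ is another rational orthogonal conjugator, then $S=Q'Q^\top$ commutes with $X$. It thus lies in the field $\Q[X]$ and is in particular symmetric. Hence $S^2=I$, which in a field forces $S=\pm I$.

It remains to count the matrices $X+zI$. The largest eigenvalue together with $\nu$ determines $(s,z)$, since $1,\alpha_1,\ldots,\alpha_1^{n-1}$ are linearly independent over $\Q$. There are at most $(\log T)^{C_1}$ possible values of $\nu$. The number of distinct matrices is therefore
\[
\gg\frac{kT^{n-1}}{(\log T)^{e+C_1}}\geq\frac{k^n}{(\log k)^{O(1)}}.
\]
Dividing by the number $k^{n+e}$ of possible values of $X_k$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AES} M.~Aka, M.~Einsiedler and U.~Shapira. Integer points on spheres and their orthogonal lattices. \emph{Invent. Math.} 206, 2016.

\bibitem{Ba} W.~Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296, 1993.

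\bibitem{Be} E.~A.~Bender. Characteristic polynomials of symmetric matrices. \emph{Pacific J. Math.} 25, 1968.

\bibitem{BSW} M.~Bhargava, A.~Shankar and X.~Wang. Squarefree values of polynomial discriminants I. \emph{Invent. Math.} 228, 2022.

\bibitem{EV} J.~Ellenberg and A.~Venkatesh. Local-global principles for representations of quadratic forms. \emph{Invent. Math.} 171, 2008.

\bibitem{GMO} A.~Gorodnik, F.~Maucourant and H.~Oh. Manin's and Peyre's conjectures on rational points and adelic mixing. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 41, 2008. Numbering as in arXiv:math/0601127.

\bibitem{GO} A.~Gorodnik and H.~Oh. Rational points on homogeneous varieties and equidistribution of adelic periods. \emph{Geom. Funct. Anal.} 21, 2011.

\bibitem{IK} H.~Iwaniec and E.~Kowalski. \emph{Analytic Number Theory}. American Mathematical Society, 2004.

\bibitem{KM} D.~Kleinbock and G.~Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. \emph{Ann. of Math.} 148, 1998.

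\bibitem{KT} D.~Kleinbock and G.~Tomanov. Flows on $S$-arithmetic homogeneous spaces and applications to metric Diophantine approximation. \emph{Comment. Math. Helv.} 82, 2007.

\bibitem{Li} Yu.~V.~Linnik. A remark on the least quadratic non-residue. \emph{Dokl. Akad. Nauk SSSR} 36, 1942.

\bibitem{Na} W.~Narkiewicz. \emph{Elementary and Analytic Theory of Algebraic Numbers}. Springer, third edition, 2004.

\bibitem{OM} O.~T.~O'Meara. \emph{Introduction to Quadratic Forms}. Springer, 1963.

\bibitem{DH} E.~van Dam and W.~Haemers. Which graphs are determined by their spectrum? \emph{Linear Algebra Appl.} 373, 2003.

\bibitem{VW} A.~Van Werde. Exact cospectrality probabilities for uniform random matrices. arXiv:2602.00233, 2026.

\bibitem{VW2} A.~Van Werde. Finding all cospectral mates over a number field. arXiv:2608.12410, 2026.

\bibitem{WLW} W.~Wang, J.~Luo and L.~Wang. On the levels of rational regular orthogonal matrices for generalized cospectral graphs. arXiv:2602.14213, 2026.

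\bibitem{WY} W.~Wang and T.~Yu. Square-free discriminants of matrices and the generalized spectral characterizations of graphs. arXiv:1608.01144, 2016.

\bibitem{WZ} W.~Wang and D.~Zhao. Almost all graphs have no cospectral mate with fixed level. arXiv:2509.05781, 2025.

\bibitem{Xi} Z.~Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

\bibitem{Zh} D.~Zhao. Almost all graphs have no cospectral mates with height relative small to its order. arXiv:2604.02165, 2026.

\end{thebibliography}

\end{document}
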